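# Learning Sparse Bayes Nets from Overlapping Datasets Squares the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many systems are observed only through separate datasets, each covering some of the variables. We determine, up to logarithmic factors, how much data is needed to learn a sparse Bayes net in this way. Suppose there are $n$ binary variables with at most $d\ge2$ parents each. About $n/\varepsilon^2$ complete rows suffice to learn the network to accuracy $\varepsilon$. If each dataset covers at most $k$ variables, then the best possible collection of datasets needs about $(n/k)^{d+1}(n/\varepsilon^2)^2$ rows. This holds for every $k$ from $d+1$ up to $n$ divided by a polylogarithmic factor. The first factor is the cost of covering every possible family. The second is the square of the complete-data cost. The same bound holds if only the graph is wanted, and for small $k$ the factor $1/\varepsilon^4$ remains when the datasets are chosen adaptively. The proof constructs two networks that run one process in opposite directions, and whose small marginals differ only at second order.

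## 1 INTRODUCTION

A hospital, an insurer, and a survey agency may all sample one population while recording different variables about different people. A person learning about the world is in a similar position, since each episode reveals only a few of the relevant factors. In both cases the goal is a single model for variables that are never all seen together.

Danks (2003) showed that part of the global structure can be recovered in this setting. He also asked how a large set of variables should be divided into overlapping subsets, and proposed learning small families and then integrating them. His guarantees are asymptotic. In this paper, we ask what integration costs when the data are finite.

Let $\mathbf V$ be a set of $n$ binary variables. Let $\mathcal B(n,d)$ be the set of distributions on $\mathbf V$ that are Markov to some directed acyclic graph (DAG) with at most $d$ parents per variable. We write $P_T$ for the marginal of $P$ on $T$. We use TV for total variation distance, KL for Kullback-Leibler divergence, and $H$ for entropy in nats. The *deficit* of a DAG $G$ is

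$$D(P,G)=\sum_{X\in\mathbf V}H_P(X\mid \mathrm{pa}_G(X))-H(P).$$

This is the least KL divergence from $P$ to a distribution Markov to $G$. Equivalently, it is the expected log-likelihood score lost by using $G$.

A *$k$-design* with $N$ rows is a sequence of sets $T_1,\dots,T_N\subseteq\mathbf V$, each of size at most $k$. Row $i$ shows the values on $T_i$ of a new independent draw from $P$. Rows with the same set form a dataset. The design is *fixed* if the sets are chosen in advance, and *adaptive* if $T_i$ may depend on earlier rows. We consider two tasks:

- **Distribution learning:** output any distribution $\hat P$ with $\mathrm{TV}(\hat P,P)\le\varepsilon$.
- **Structure learning:** output a DAG $G$, with at most $d$ parents per variable, such that $D(P,G)\le\varepsilon^2$.

A design *suffices* for a task if some learner using it succeeds with probability at least $3/4$ for every $P\in\mathcal B(n,d)$. We place no limit on computation. Throughout, $d$ is fixed, $\varepsilon\le1/4$, and $L=\log_2(n/\varepsilon)$. Our questions are:

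1. How closely do the marginals on small sets determine a sparse network?
2. How should the variables be divided among datasets, and how many rows are then needed?

Any $d+1$ variables could form a family, and about $(n/k)^{d+1}$ datasets are needed to cover them all. One might expect that each of these datasets needs about as many rows as a complete dataset would. We prove that the total must instead be about

$$\left(\frac nk\right)^{d+1}\left(\frac{n}{\varepsilon^2}\right)^{2}.$$

Section 2 reviews earlier approaches. Section 3 answers the first question, and Section 4 uses that answer to settle the second.

## 2 EARLIER APPROACHES

Most work on overlapping variables is constraint-based. The procedure of Danks (2003) was followed by methods that find, or summarize, all graphs consistent with the observed independencies (Tillman, *et al.*, 2008; Triantafillou & Tsamardinos, 2015; Nair, *et al.*, 2024). Their guarantees assume correct independence judgments, so they do not say how large the datasets must be.

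Danks set score-based methods aside because a family that is never observed cannot be scored. That obstacle disappears when every set of $d+1$ variables is covered. We can then estimate each local entropy to within about $\varepsilon^2/n$ and maximize the total score, as in Höffgen (1993). This takes about $n^2/\varepsilon^4$ rows per set. Ben-David & Sabato (2021) analyze this method for $k=d+1$ and improve on it adaptively for a class of distributions. They suggest covering designs for larger $k$ and leave the analysis open. Our upper bound is essentially this known method. Our contribution is the matching lower bound.

There were good reasons to think the method wasteful. With complete rows, $\tilde O(n/\varepsilon^2)$ suffice to learn any member of $\mathcal B(n,d)$ in total variation (Canonne, *et al.*, 2017). For trees with complete rows, the cost $n^2/\varepsilon^4$ arises only when the true distribution lies outside the model (Bhattacharyya, *et al.*, 2021).

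Small marginals were also known to be very informative in two cases. If the causal order is given, marginals on $2d+1$ variables determine a correct graph (Wocjan, *et al.*, 2002). Daskalakis & Pan (2017) proved a robust version. For two networks with a common order, the squared Hellinger distance is at most a sum of $n$ squared Hellinger distances between such marginals. They proved the same for two arbitrary trees, using marginals on six variables. In both cases, $\tilde O(n/\varepsilon^2)$ rows per marginal suffice. These results do not cover networks with two or more parents and unknown order, and we show that this case behaves differently.

Our construction borrows three ideas from other fields. These are reversible computation (Bennett, 1973; Toffoli, 1980), circuits whose wires conceal the values being computed (Ishai, *et al.*, 2003), and the relation between a process and its time reversal (Crooks, 1999).

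## 3 INTEGRATING MARGINALS

### 3.1 The Covering Algorithm

We begin with what small marginals do guarantee. All proofs are in the Appendix. Let

$$\omega(\delta)=\delta(d+1)\ln2-\delta\ln\delta-(1-\delta)\ln(1-\delta).$$

**Theorem 1:** Let $P,Q\in\mathcal B(n,d)$, and suppose $\mathrm{TV}(P_T,Q_T)\le\delta\le1/2$ whenever $|T|\le d+1$. Then $\mathrm{TV}(P,Q)^2\le4n\,\omega(\delta)$. If $Q$ is Markov to a DAG $G$ with at most $d$ parents per variable, then also $D(P,G)\le4n\,\omega(\delta)$.

Local error $\delta$ therefore gives global error of roughly $\sqrt{n\delta}$ at worst. This justifies the following procedure, for $d+1\le k\le n$.

**Covering Algorithm:**

1. Split $\mathbf V$ into groups of size $\lfloor k/(d+1)\rfloor$, the last possibly smaller. Create one dataset for each union of $d+1$ groups.
2. Choose $\delta$ of order $\varepsilon^2/(nL)$ such that $4n\,\omega(\delta)\le\varepsilon^2$. Collect $O(\delta^{-2}\log n)$ rows for each dataset.
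3. Estimate the marginal on each set of $d+1$ variables from one dataset containing it.
4. Output any network in $\mathcal B(n,d)$ whose marginals are all within TV distance $\delta/2$ of the estimates.

### 3.2 Twin Networks

The square root in Theorem 1 is responsible for the factor $1/\varepsilon^4$. The next theorem shows that it cannot be removed by looking at larger marginals.

**Theorem 2:** Let $d\ge2$, $t\ge d+1$ and $b\ge1$ be integers, and let $w=2^b$. There are $s=O(t^4b)$ and distributions $P,Q\in\mathcal B(s,d)$ such that:

- (a) $P_T=Q_T$ whenever $|T|\le d$;
- (b) $\mathrm{KL}(P_T\|Q_T)$ and $\mathrm{KL}(Q_T\|P_T)$ are at most $b/w^4$ whenever $|T|\le t$;
- (c) some statistic $W$ with values in $\{-1,0,1\}$ has mean $-\gamma$ under $P$ and mean $\gamma$ under $Q$, where
$$\gamma=\mathrm{TV}(P,Q)\ge\frac1{11(t+2)^2w}.$$

We call $P$ and $Q$ *twins*. For fixed $t$, they can be told apart with $O(w^2)$ complete rows, by averaging $W$. Telling them apart from $t$ variables at a time takes $\Omega(w^4/\log w)$ rows. It also follows that the inequality of Daskalakis & Pan for trees has no analogue for two parents. Write Hel for Hellinger distance.

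**Corollary 1:** Fix $d\ge2$ and $t$. There is no polynomial $q$ such that, for all $n$ and all $P,Q\in\mathcal B(n,d)$,
$$\mathrm{Hel}^2(P,Q)\le q(n)\max_{|T|\le t}\mathrm{Hel}^2(P_T,Q_T).$$

### 3.3 Sample Run of the Construction

The twins are built around a process that reshuffles some counters while changing their total by at most one. For a small illustration, take three counters with values in $\{0,\dots,7\}$. Suppose they start at $x=(5,1,6)$, with total 12. We draw a random sign, say $+1$, and two random new values, say 7 and 2. The third new value is chosen to make the total 13 modulo 8, which gives $(7,2,4)$. The total really is 13, so we move to $x'=(7,2,4)$. Had we drawn 0 and 1, the proposal would have been $(0,1,4)$, with total 5, and we would have kept $x'=x$.

Under $P$, we draw $x$ from a distribution that slightly favors large totals and run the process forward. Under $Q$, we draw $x'$ from that distribution and run it backward. The likelihood ratio depends only on the change $W$ in the total, and it differs from 1 by order $1/w$.

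An observer who misses two counters learns about $W$ only through a small shift in a smooth distribution of width about $w$. This costs a second factor of $1/w$. It remains to implement the process with two parents per variable in *both* directions, without letting the intermediate variables reveal $W$. The Appendix does this with a masked reversible circuit.

## 4 DIVIDING THE VARIABLES

We now fill $\mathbf V$ with many independent blocks, each containing one of the twins. A learner has to find the direction of most of the blocks. By (a), a row is useless for a block unless it contains $d+1$ of the block's variables. By (b), even those rows say very little. This leads to our main result.

**Theorem 3:** Fix $d\ge2$. There are constants $C$ and $\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and $d+1\le k\le n/L^C$. For either task, the least number $N$ of rows in a sufficient fixed $k$-design satisfies

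$$L^{-C}\left(\frac nk\right)^{d+1}\frac{n^2}{\varepsilon^4}\ \le\ N\ \le\ L^{C}\left(\frac nk\right)^{d+1}\frac{n^2}{\varepsilon^4}.$$

The lower bound holds even if $P$ is known to be strictly positive and faithful to its DAG.

The Covering Algorithm is therefore optimal up to logarithmic factors, among all ways of dividing the variables in advance and all ways of analyzing the data. A learner might hope to escape by choosing what to observe next. For small datasets, this does not change the exponent of $\varepsilon$.

**Theorem 4:** Fix $d\ge2$. There are constants $C$ and $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $k\ge d+1$ and $(kL)^C\le n$, then every adaptive $k$-design that suffices for either task has

$$N\ \ge\ \frac{n^3}{(kL)^C\,\varepsilon^4}.$$

This too holds for strictly positive, faithful distributions.

These results separate two uses of overlapping subsets that Danks (2003) treats together. Suppose the datasets of the Covering Algorithm all describe the *same* individuals, as when one large dataset is split for parallel processing. For any $P\in\mathcal B(n,d)$, the likelihood of the complete rows depends only on their count tables over $d+1$ variables. Those tables are thus sufficient statistics. So $\tilde O(n/\varepsilon^2)$ rows per dataset suffice for distribution learning, even if records cannot be linked across datasets.

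If the datasets describe *different* individuals, that number must be squared. Intuitively, sampling errors in shared rows largely cancel when we compare two nearly equivalent networks. Errors in separate samples do not.

## 5 CONCLUSION

Small overlapping datasets can determine a sparse Bayes net, but in the worst case they do so at the square of the usual cost in data. The twins show where the cost comes from. They describe one mechanism in two causal orders, and small marginals carry only second-order evidence about which order is right.

Several questions remain. For adaptive designs, we have determined the exponent of $\varepsilon$ but not that of $n$. For fixed designs, we do not know how the cost falls as $k$ grows from $n/L^C$ to $n$. Finally, our hard networks contain deterministic or nearly deterministic relations. We do not know whether the squaring persists when all conditional probabilities are bounded away from 0 and 1.

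## Appendix

For distributions $P,Q$ with midpoint $R=(P+Q)/2$, let

$$\mathrm{JS}(P,Q)=H(R)-\tfrac12H(P)-\tfrac12H(Q)=\tfrac12\mathrm{KL}(P\|R)+\tfrac12\mathrm{KL}(Q\|R).$$

The midpoint minimizes the last expression over all $R$. This fact and Pinsker's inequality give

$$\tfrac12\mathrm{TV}(P,Q)^2\le\mathrm{JS}(P,Q)\le\tfrac12\mathrm{KL}(Q\|P).\tag{1}$$

### Proof of Theorem 1

Take two distributions on at most $2^{d+1}$ points that are within TV distance $\delta\le1/2$. Coupling them and applying Fano's inequality shows that their entropies differ by at most $\omega=\omega(\delta)$.

Let $G_P$ be a DAG for $P$ with at most $d$ parents per variable. Let $R$ be either $Q$ or $(P+Q)/2$. Then

$$H(R)\le\sum_XH_R(X\mid\mathrm{pa}_{G_P}(X))\le\sum_XH_P(X\mid\mathrm{pa}_{G_P}(X))+2n\omega=H(P)+2n\omega.$$

The same holds with $P$ and $Q$ exchanged. Taking $R$ to be the midpoint gives $\mathrm{JS}(P,Q)\le2n\omega$, and (1) gives the first claim. Taking $R=Q$ gives
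$$D(P,G)\le H(Q)+2n\omega-H(P)\le4n\omega.\qquad■$$

### Proof of Theorem 2

We first prove a lemma that conceals a reversible computation inside a pair of Bayes nets. An *involution* is a map that is its own inverse.

**Lemma 2.1:** Let $F$ be an involution of $\{0,1\}^r$ computed by a Boolean circuit with $g\ge r$ gates of fan-in at most two. Let $\pi\in\mathcal B(r,d)$ with $d\ge2$, and let $t\ge1$. There are $s=O(gt^2)$ and $P,Q\in\mathcal B(s,d)$, on variables that include a string $u\in\{0,1\}^r$, such that:

- (i) $u\sim\pi$ under $P$, and $F(u)\sim\pi$ under $Q$;
- (ii) one kernel $K(\cdot\mid u)$ gives the conditional distribution of all the variables under both $P$ and $Q$;
- (iii) for each $T$ with $|T|\le t$, the marginal of $K(\cdot\mid u)$ on $T$ depends only on a fixed set of at most $|T|$ bits of $(u,F(u))$.

**Proof:** *A reversible circuit.* A Toffoli gate performs $C\leftarrow C\oplus AB$ on three distinct lines. There is a circuit with $O(g)$ lines and Toffoli gates that maps $(u,e)$ to $(F(u),e)$, where $e$ is a constant string.

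To see this, note that two lines fixed at 1 supply negation and XOR. Compute $F$ on blank lines, XOR the result into a second string, and undo the computation. This gives $(u,y)\mapsto(u,y\oplus F(u))$. Applying it once in each direction takes $(u,0)$ to $(u,F(u))$ and then to $(0,F(u))$. Finally, swap the two strings with XORs.

*Masking.* Let $h=2t+1$, and replace each line $A$ by registers $A_1,\dots,A_h$. Initially $A_1$ holds the line's input value, and the others hold independent fair bits. Run the following program.

1. For each line $A$ and $i=2,\dots,h$, perform $A_1\leftarrow A_1\oplus A_i$.
2. For each gate $C\leftarrow C\oplus AB$ in order, and each $(i,j)\in\{1,\dots,h\}^2$, take a new register $Z$ holding an independent fair bit, and perform
$$C_i\leftarrow C_i\oplus Z,\qquad Z\leftarrow Z\oplus A_iB_j,\qquad C_j\leftarrow C_j\oplus Z.$$
3. Repeat phase 1.

After phase 1, the parity of each line's registers equals its input value. In phase 2, each gate adds $\bigoplus_{i,j}A_iB_j$ to the parity of $C$, so the parities follow the original circuit. Phase 3 places each parity in the line's first register.

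Let $S_u$ be the set of states of all registers, including the $Z$ registers, in which the first registers spell $(u,e)$. Every assignment is invertible, so the program maps $S_u$ bijectively onto $S_{F(u)}$.

*The two networks.* The variables are the initial contents of all registers, the products $A_iB_j$, and the results of all assignments. There are $O(gt^2)$ of them. Let $K(\cdot\mid u)$ be their distribution when the initial state is uniform on $S_u$.

For $P$, draw $u\sim\pi$, draw the initial state uniformly from $S_u$, and run the program. The variables in $u$ use the DAG of $\pi$. The other initial contents are roots, and every remaining variable has two parents.

For $Q$, draw $v\sim\pi$, draw the *final* state uniformly from $S_v$, and run the program backward. Now the variables holding $v$ use the DAG of $\pi$, and the other final contents are roots. When an assignment is undone, the old content is the XOR of the new content with one other variable. That variable is a current content of another register, or a product of two such contents. So this is again a DAG, and every remaining variable has two parents.

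Under $Q$ we have $u=F(v)$. By the bijection, the initial state is uniform on $S_u$ given $u$. This proves (i) and (ii).

*Concealment.* This step follows Ishai, *et al.* (2003). Call a variable *inner* if it is a product, or is held by a register at some time during phase 2, including its start and end. Give each inner content of $A_i$, for any line $A$, the label $\{i\}$. Give the product and both contents of $Z$ in a step $(i,j)$ the label $\{i,j\}$.

Since $h>2t$, some index $i^*$ appears in no label of an inner variable in $T$. Let $Y$ be the tuple of all inner variables whose labels omit $i^*$. We claim that its distribution under $K(\cdot\mid u)$ does not depend on $u$.

At the start of phase 2, the registers $A_i$ with $i\ne i^*$ are independent fair bits. Now consider a step $(i,j)$, and let $z$ be the initial content of its register $Z$. This bit is independent of everything earlier.

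- If $i,j\ne i^*$, the new members of $Y$ are $z$ and fixed functions of $z$ and earlier members.
- If only $j=i^*$, the sole new member is $C_i\oplus z$, a fair bit independent of the past.
- If only $i=i^*$, the sole new member is $C_j\oplus z\oplus A_iB_j$, again a fair bit independent of the past.
- If $i=j=i^*$, there is no new member.

The claim follows by induction.

Every inner variable of $T$ belongs to $Y$. Every other variable is a function of the $h$ registers of one line at the start or end of phase 2. Those registers are determined by $Y$ and their parity, which is one bit of $u$, $F(u)$ or $e$. This proves (iii). *End of proof of Lemma 2.1*

*The process.* Let $m=t+2$ and $\eta=1/(mw)$, so that $m\ge5$ and $\eta\le1/10$. For a vector $x$ with entries in $\{0,\dots,w-1\}$, let $|x|$ be the sum of its entries. A *state* is
$$\xi=(x,\ y_1,\dots,y_{m-1},\ \tau),$$
where $x$ has $m$ entries, each $y_i\in\{0,\dots,w-1\}$, and $\tau=\pm1$. We write states as strings of $(2m-1)b+1$ bits.

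Define $y_m\in\{0,\dots,w-1\}$ by $|y|\equiv|x|+\tau\pmod w$. Set

$$\Phi(\xi)=\begin{cases}(y,\ x_1,\dots,x_{m-1},\ -\tau)&\text{if }|y|=|x|+\tau,\\ \xi&\text{otherwise.}\end{cases}$$

In the first case, completing the new state recovers $x_m$, and the condition holds again. So $\Phi$ is an involution. Let $x'$ be the first component of $\Phi(\xi)$, and let $W=|x'|-|x|\in\{-1,0,1\}$.

Let $\mu$ be the distribution on states proportional to $\exp(\eta|x|)$. All bits are independent under $\mu$, and those outside $x$ are fair. Moreover,

$$\mu(\Phi(\xi))=e^{\eta W(\xi)}\mu(\xi),\qquad W(\Phi(\xi))=-W(\xi).\tag{2}$$

*Sharing.* A *sharing* of $\xi$ replaces each bit by a group of bits, called shares, whose parity is that bit. We use $d+1$ shares for each bit of $x$, and $t+1$ shares for every other bit.

Let $u$ consist of a sharing $U$ of $\xi$ and a sharing $U'$ of $\Phi(\xi)$, with the last share of each group of $U'$ omitted. The omitted shares are determined by the rest, so every bit string of this length describes exactly one pair $(U,U')$. Let $F$ exchange the roles of $U$ and $U'$. This is an involution. It needs only parities, $O(t)$ additions, a comparison and a selection, so it has a circuit of size $O(t^2b)$.

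Let $\pi$ be the distribution of $u$ when $\xi\sim\mu$ and the two sharings are independent and uniform given $\xi$. Then $\pi$ is Markov to a DAG with at most $d$ parents per variable. In $U$, the last share of each bit of $x$ is a noisy parity of the other $d$ shares. All other bits of $u$ are independent and fair.

Apply Lemma 2.1 to $F$ and $\pi$. We obtain $P,Q\in\mathcal B(s,d)$ with $s=O(t^4b)$. We have $\xi\sim\mu$ under $P$ and $\Phi(\xi)\sim\mu$ under $Q$. Under both, the two sharings are independent and uniform given $\xi$. So by (ii) and (2), the likelihood ratio of $Q$ to $P$ is $e^{\eta W}$.

*Part (a).* Let $|T|\le t$. By (iii), the distribution on $T$ given $u$ depends on at most $|T|$ shares from $U$ and $U'$. Given $\xi$, shares from incomplete groups are independent fair bits. If $|T|\le d$, no group is complete, and (a) follows.

*Part (b).* For $|T|\le t$, a complete group can only represent a bit of $x$ or $x'$. So there is a set $J$ of exactly $t$ counters such that $P_T$ and $Q_T$ arise from $O=(x_J,x'_J)$ through a common kernel. By data processing, it suffices to compare the distributions $p$ and $q$ of $O$ under $P$ and $Q$.

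For a value $o=(a,a')$, let $p_\pm(o)=P(O=o,\,W=\pm1)$. Then
$$q-p=(\sinh\eta)(p_+-p_-)+(\cosh\eta-1)(p_++p_-).$$
Since $p\ge p_++p_-$, and reading $0/0$ as $0$, we get

$$\chi^2(q\|p)=\sum_o\frac{(q-p)^2}{p}\le2\sinh^2\!\eta\,\sum_o\frac{(p_+-p_-)^2}{p_++p_-}+2(\cosh\eta-1)^2.\tag{3}$$

Given $x$ and $\tau$, each $y$ with $|y|=|x|+\tau$ has probability $w^{1-m}$. Two counters lie outside $J$. Let $f$ be the probability function of the sum of two uniform counters minus the sum of two counters distributed as under $\mu$, with all four independent. Summing over the entries outside $J$ gives

$$p_\pm(a,a')=\frac w2\,\lambda(a,a')\,f(c\pm1),\qquad \lambda(a,a')=\mu(x_J=a)\,w^{-t},\qquad c=|a|-|a'|.$$

Under the distribution $\lambda$, the vector $a'$ is uniform and independent of $a$. Each value of $c$ therefore has $\lambda$-probability at most $1/w$. Hence the last sum in (3) is at most $\Delta(f)/2$, where

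$$\Delta(f)=\sum_{c\in\mathbb Z}\frac{(f(c+1)-f(c-1))^2}{f(c+1)+f(c-1)}.$$

The function $\Delta$ is convex and invariant under translation. Also, $f$ is a mixture of translates of $f_0(c)=\max(w-|c|,0)/w^2$, which is the centered distribution of a sum of two uniform counters. So $\Delta(f)\le\Delta(f_0)$.

Only the terms with $1\le|c|\le w$ contribute to $\Delta(f_0)$. Each has numerator at most $4/w^4$ and denominator at least $(w-|c|+1)/w^2$. Thus
$$\Delta(f)\le\frac{8(1+\ln w)}{w^2}\le\frac{16b}{w^2}.$$

Substitute this into (3), using $\sinh\eta\le1.01\eta$ and $\cosh\eta-1\le\eta^2$:
$$\chi^2(q\|p)\le\frac{17b\,\eta^2}{w^2}+2\eta^4\le\frac{18b}{25w^4}.$$
Since $q\ge e^{-\eta}p$, we also have $\chi^2(p\|q)\le e^{\eta}\chi^2(q\|p)\le b/w^4$. As $\mathrm{KL}\le\chi^2$, this proves (b).

*Part (c).* Let $\alpha=P(W=1)$. By (2), $P(W=-1)=Q(W=1)=\alpha e^\eta$ and $Q(W=-1)=\alpha$. So the means of $W$ are $-\gamma$ and $\gamma$, where $\gamma=\alpha(e^\eta-1)=\mathrm{TV}(P,Q)$.

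Let $E$ be the difference between the sums of two independent uniform vectors of $m$ counters. Its distribution is symmetric and, being a convolution of log-concave sequences, unimodal. Also $|E|\le m(w-1)$ and $\Pr(E=0)\le1/w$. Therefore
$$\Pr(E=1)\ge\frac{1-1/w}{2m(w-1)}=\frac1{2mw}.$$

Since $0\le\eta|x|\le1$, every $x$ has $\mu$-probability at least $e^{-1}w^{-m}$. Hence
$$\alpha\ge e^{-1}\,\frac w2\,\Pr(E=1)\ge\frac1{11m},$$
and $\gamma\ge\alpha\eta\ge1/(11m^2w)$. ■

### Proof of Corollary 1

We may assume $t\ge d+1$. With $\mathrm{Hel}^2(P,Q)=1-\sum\sqrt{PQ}$, we have $\tfrac12\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. For the twins, the left side is $\Omega(w^{-2})$ and the maximum on the right is at most $b/w^4$. The ratio is $\Omega(4^b/b)$, while the number of variables is $O(b)$. ■

### Proof of Theorem 3

*Upper bound.* Run the Covering Algorithm. By Hoeffding's inequality and a union bound, all estimates are within $\delta/2$ of the truth with probability at least $3/4$. In that event, $P$ itself qualifies in step 4, and any output has its marginals within $\delta$ of those of $P$. By Theorem 1, the output solves both tasks. There are $O((n/k)^{d+1})$ datasets, each with $O(n^2L^3/\varepsilon^4)$ rows.

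*Lower bound.* We use the following lemma, proved by Assouad's method (Yu, 1997). For $t\ge d+1$, fix $s=\Theta(t^4L)$ large enough that the twins fit on $s$ variables for every $b\le L$. Let $M=\lfloor n/s\rfloor$.

**Lemma 3.1:** There are absolute constants $C_1$ and $\varepsilon_0>0$ such that the following holds when $\varepsilon\le\varepsilon_0$ and $n\ge(tL)^{C_1}$. Let $B_1,\dots,B_M\subseteq\mathbf V$ be disjoint blocks of size $s$. Suppose that a design, fixed or adaptive, suffices for either task and never puts more than $t$ variables of one block in a row. Let $N_i$ count the rows containing at least $d+1$ variables of $B_i$. Then, under some member of $\mathcal B(n,d)$,

$$\frac1M\sum_{i=1}^M\mathbb E\,N_i\ \ge\ \frac{n^2}{(tL)^{C_1}\varepsilon^4}.$$

**Proof:** Let $m=t+2$, and let $w=2^b$ be the largest power of two not exceeding $c_1\sqrt M/(m^2\varepsilon)$. Here $c_1\le1$ is a small absolute constant, chosen before $C_1$. Then $b\le L$ and $w^2\ge n/((tL)^{O(1)}\varepsilon^2)$. For $C_1$ large, we therefore have $w^2\ge242\,s\,b\,m^4$ and $b\ge1$. The twins $P,Q$ for these parameters satisfy

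$$\gamma\sqrt M\ge\frac{\varepsilon}{11c_1},\qquad\frac{sb}{w^4}\le\frac{\gamma^2}2.\tag{4}$$

For $\sigma\in\{-1,1\}^M$, let $P^\sigma$ make the blocks independent. Block $B_i$ follows $Q$ if $\sigma_i=1$ and $P$ otherwise. All unused variables are constant. Clearly $P^\sigma\in\mathcal B(n,d)$. We first show that success at either task yields an estimate $\hat\sigma$ with at most $M/10$ errors.

*Distribution learning.* Let $\hat\sigma$ minimize $\mathrm{TV}(\hat P,P^{\hat\sigma})$. On success, $\mathrm{TV}(P^\sigma,P^{\hat\sigma})\le2\varepsilon$.

Consider any $\sigma'$ that differs from $\sigma$ in $\ell$ places. In each such block, form a $\pm1$ coin equal to $\sigma_iW$, tossing a fair coin if $W=0$. These independent coins have mean $\gamma$ under $P^\sigma$ and mean $-\gamma$ under $P^{\sigma'}$. Take the majority of $j$ of them, where $j$ is the largest odd integer at most $\min(\ell,\gamma^{-2})$. As a function of the common mean $\theta\in[-\gamma,\gamma]$, the probability of a positive majority has derivative
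$$\frac j{2^j}\binom{j-1}{(j-1)/2}(1-\theta^2)^{(j-1)/2}=\Omega(\sqrt j).$$
So $\mathrm{TV}(P^\sigma,P^{\sigma'})=\Omega(\min(1,\gamma\sqrt\ell))$. By (4), this exceeds $2\varepsilon$ whenever $\ell>M/10$, provided $c_1$ and $\varepsilon_0$ are small enough.

*Structure learning.* Let $G'$ be a DAG on one block, with at most $d$ parents per variable. Let a fair coin $I$ select $P$ or $Q$, and let $R$ be the resulting mixture. Then
$$H(R)\le\sum_XH_R(X\mid\mathrm{pa}(X))\le\sum_X\Big[H(X\mid\mathrm{pa}(X),I)+\mathrm{JS}(P_{\mathrm{fam}(X)},Q_{\mathrm{fam}(X)})\Big],$$
where $\mathrm{fam}(X)$ consists of $X$ and its parents. The second step holds because the information that $X$ gives about $I$, given its parents, is at most the information that the whole family gives.

Subtract $\tfrac12H(P)+\tfrac12H(Q)$, and apply (1), Theorem 2(b) and (4). This yields
$$\tfrac12D(P,G')+\tfrac12D(Q,G')\ge\frac{\gamma^2}2-\frac{sb}{2w^4}\ge\frac{\gamma^2}4.$$

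Now let $G$ be the learner's output. Since the blocks are independent, $D(P^\sigma,G)$ is the sum of the deficits of the subgraphs that $G$ induces on the blocks. Let $\hat\sigma_i$ name the twin for which the subgraph on $B_i$ has the smaller deficit. Each error contributes at least $\gamma^2/4$ to $D(P^\sigma,G)$. On success there are at most $4\varepsilon^2/\gamma^2$ errors. By (4), this is at most $M/10$ for small $c_1$.

*Counting information.* For either task, the expected fraction of errors is at most $\frac34\cdot\frac1{10}+\frac14=0.325$. Let $\mathcal P_\sigma$ be the distribution of the learner's entire run, and let $\sigma^i$ be $\sigma$ with sign $i$ flipped. Averaged over uniform $\sigma$ and $i$, the probability of error is at least
$$\tfrac12\big(1-\mathbb E_{\sigma,i}\,\mathrm{TV}(\mathcal P_\sigma,\mathcal P_{\sigma^i})\big).$$
So the average TV distance is at least $0.35$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(\mathcal P_\sigma\|\mathcal P_{\sigma^i})$ exceeds $1/5$.

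Given the past, the next row is a product over blocks, and only block $i$ differs between $\sigma$ and $\sigma^i$. The chain rule and Theorem 2(a, b) therefore give
$$\mathrm{KL}(\mathcal P_\sigma\|\mathcal P_{\sigma^i})\le\frac b{w^4}\,\mathbb E_{P^\sigma}N_i.$$
Hence, for some $\sigma$, the average of $\mathbb E\,N_i$ is at least $w^4/(5b)$. This is at least $n^2/((tL)^{C_1}\varepsilon^4)$ for $C_1$ large. *End of proof of Lemma 3.1*

Now take a sufficient fixed $k$-design with $N$ rows. We may assume $N\le(n/\varepsilon)^{d+3}=2^{(d+3)L}$, since otherwise the bound already holds. Set $t=\lceil(d+4)L\rceil+2$. Both $tL$ and $s$ are bounded by powers of $L$. So for $C$ large, the hypothesis $k\le n/L^C$ ensures that $n\ge(tL)^{C_1}$ and $sk/n\le1/2$.

Place the blocks in $\mathbf V$ uniformly at random. A given row contains at least $j$ variables of a given block with probability at most $\binom sj(k/n)^j\le(sk/n)^j$. This has two consequences:

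- The probability that some row contains more than $t$ variables of some block is at most $Nn2^{-t}\le1/4$.
- By Markov's inequality, $\frac1M\sum_iN_i\le2N(sk/n)^{d+1}$ with probability at least $1/2$.

Fix a placement that avoids the first event and satisfies the second inequality. Lemma 3.1 gives

$$2N\left(\frac{sk}n\right)^{d+1}\ge\frac{n^2}{(tL)^{C_1}\varepsilon^4},$$

which is the stated bound for $C$ large.

*Positive, faithful distributions.* For each DAG, the parameters that give an unfaithful distribution have Lebesgue measure zero (Meek, 1995). So every member of $\mathcal B(n,d)$ is a limit of strictly positive, faithful members. For fixed $N$, the distribution of the learner's run is continuous in $P$ in total variation, even for an adaptive design. Both losses are continuous in $P$, uniformly over outputs. Passing to the limit, a learner that succeeds with probability at least $3/4$ on the positive, faithful members does so on all of $\mathcal B(n,d)$. ■

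### Proof of Theorem 4

Apply Lemma 3.1 with $t=k$ and any placement of the blocks. No row contains more than $t$ variables. Each row meets at most $k$ blocks, so $\sum_iN_i\le kN$. Hence

$$N\ge\frac Mk\cdot\frac{n^2}{(kL)^{C_1}\varepsilon^4}.$$

Since $M=\Omega(n/(k^4L))$, the bound follows for $C$ large. The restriction to positive, faithful distributions is handled as in Theorem 3. ■
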